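\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\opt}{\Delta^{\star}}
\newcommand{\Te}{T^{\mathrm{euc}}}
\newcommand{\Tm}{T^{\mathrm{met}}}

\begin{document}
\title{Gap-Free $k$-Center from Noisy Distance Samples:\\ $nk$ Queries in Euclidean Space,\\ $n^2$ in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $k$-center problem on $n$ points whose squared distances can only be sampled through an oracle that adds noise of variance $\sigma^2$. Existing algorithms for this model reach the classical approximation factor of two by reproducing the greedy algorithm, at a cost that grows without bound as distances approach a tie. We determine, up to logarithmic factors, the worst-case number of queries that an arbitrary algorithm needs for factor two. Let $\rho$ be the noise variance after scaling the optimal radius to one. For Euclidean datasets of any dimension the answer is $\widetilde\Theta(nk(1+\rho))$, with no dependence on gaps, and the same budget achieves factor $1.99$. For general metrics the answer is $\widetilde\Theta(n^2(1+\rho))$ for every $2\le k\le n/2$ and every $\sigma>0$, although $nk$ queries suffice when $\sigma=0$. Noise also makes factor two NP-hard in general metrics. Finally, for every fixed $k\ge5$ we determine the query complexity of factor $2+\epsilon$.
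\end{abstract}

\section{Introduction}
Clustering is often applied to objects whose distances have to be measured, for instance by probing a network or by polling users, and each measurement is inexact. Jali, Karamchandani and Moharir \cite{JKM} studied the \textit{$k$-center problem} in this setting. The task is to choose $k$ out of $n$ points so that every point is close to a chosen one. With exact distances, the greedy algorithm of Gonzalez \cite{Gonzalez} reads $nk$ of them and is optimal within a factor of two. The algorithms of \cite{JKM} use bandit techniques to recover the greedy output from noisy samples. Their cost is governed by the inverse squared gaps between competing distances, so under additive noise it is unbounded near ties. The lower bound in \cite{JKM} covers only algorithms that recover the greedy centers in order. A more general lower bound and a matching algorithm are left open there.

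The reason to follow the greedy algorithm is its approximation guarantee, so we ask how many noisy queries the guarantee itself costs. Factor $2+\epsilon$ is easy to obtain by estimating distances to precision $\epsilon$, at a cost proportional to $\epsilon^{-2}$. What happens at factor two turns out to depend on the geometry. For \textit{Euclidean} datasets, the setting of \cite{JKM}, near-ties never have to be resolved, and about $nk$ distances at constant precision are enough. For \textit{general metrics}, an arbitrarily small amount of noise makes the problem as expensive as measuring every pair.

\section{Our contributions}
Let $\Te_\alpha$ and $\Tm_\alpha$ be the worst-case query complexities of $\alpha$-approximate $k$-center under Gaussian noise, over Euclidean datasets and over all metrics respectively. Let $\rho$ be the normalized noise variance. Precise definitions are in Section~\ref{sec:setup}.

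\begin{theorem}\label{thm:main}
For all $n$ larger than an absolute constant, all $2\le k\le n/2$ and all $\rho>0$,
\[
\Te_2=\widetilde\Theta\big(nk(1+\rho)\big),\qquad
\Tm_2=\widetilde\Theta\big(n^2(1+\rho)\big).
\]
\end{theorem}

This answers the question of \cite{JKM}, in the minimax sense, for their Noisy Distance Sampling model. It follows from Theorems~\ref{thm:euclb}, \ref{thm:metlb}, \ref{thm:eucub} and \ref{thm:metub}. In more detail, we show the following.

\textit{(a)} For Euclidean datasets we give an algorithm with approximation factor $1.99$ that uses $\widetilde O(nk(1+\rho))$ queries. The bound depends on neither the gaps nor the dimension. Even without noise, we know of no earlier algorithm that beats factor two in unbounded dimension from $\widetilde O(nk)$ pairwise distances. The computation takes almost linear time in $n$, but exponential time in $k$.

\textit{(b)} We prove lower bounds against all adaptive randomized algorithms. In Euclidean space every constant factor needs $\Omega(nk(1+\rho))$ queries, and factors below $\sqrt2$ need $\Omega(n^2(1+\rho))$. In general metrics factor two already needs $\Omega(n^2(1+\rho))$. This is not confined to the exact value two: for fixed $k\ge5$ and $0<\epsilon\le1/4$,
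\begin{equation}\label{eq:eps}
\Tm_{2+\epsilon}=\widetilde\Theta\big(\min\{n(1+\rho/\epsilon^2),\ n^2(1+\rho)\}\big).
\end{equation}

\textit{(c)} In general metrics, noise also destroys the polynomial running time of the greedy guarantee. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves factor two from noisy samples, even at $\rho=1$.

\section{Related Work}
With exact distances, factor two is achievable in polynomial time \cite{Gonzalez}, and any smaller factor is NP-hard in general metrics \cite{Hsu}. In the Euclidean plane, factors below $1.82$ are NP-hard \cite{FG}, and a polynomial-time Euclidean algorithm with factor below two is listed as an open problem in \cite{Abbasi}. When centers may lie anywhere in the space, factor $1+\epsilon$ is achievable in time exponential in $k$ \cite{BHI}, and factor $1.8+\epsilon$ is achievable in a stream with space exponential in $k$ \cite{KimAhn}. These algorithms work with coordinates and compare the points with exponentially many candidate solutions. An $\Omega(nk)$ lower bound for exact queries in general metrics is proved in \cite{Bateni23}, and \cite{FWY} studies the analogous question for kernel $k$-means. The antipodal configuration behind our bound at $\sqrt2$ is familiar from streaming lower bounds \cite{AS}.

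Adaptive sampling of distances has been used to find medoids \cite{Bagaria} and nearest neighbors \cite{Mason}, and \cite{JKM} brought it to $k$-center. Other oracles studied for $k$-center include noisy comparisons \cite{Addanki} and a persistently corrupted oracle paired with an exact one \cite{Bateni24,Pradhan,Friggstad}. The last two works achieve factor $6+\epsilon$ and count only the exact queries.

The closest work in technique is that of Abbasi et al.\ \cite{Abbasi}. For a more general Euclidean clustering objective, they take a solution with extra centers and add the facilities nearest to its pairwise midpoints. This beats the metric barrier of $3$ in time exponential in $k$. We borrow this idea, including the case distinction between a good nearby center and a nearby midpoint. Their algorithm sees the whole input. We need a factor below two, certified from a few rows of the distance matrix, and Lemma~\ref{lem:geom} provides this. Our selection of rows is a variant of the learn-or-cover algorithm of Gupta, Kehne and Levin \cite{GKL}, with weight doubling as in \cite{BG}. We also use Maurey's sampling argument \cite{Pisier} and Selman's observation that a selector for satisfiability decides it \cite{Selman}.

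Section~\ref{sec:setup} defines the model and Section~\ref{sec:lb} states the lower bounds. Sections~\ref{sec:euc} and \ref{sec:met} give algorithms for Euclidean datasets and general metrics, and Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}
A dataset is a collection $\V$ of $n$ points in a metric space with metric $\ell$, with repetitions allowed. Following \cite{JKM}, we work with squared distances $d_{u,v}=\ell(u,v)^2$. For a nonempty $\cS\subseteq\V$ define
\[
\Delta(\cS)=\max_{v\in\V}\min_{s\in\cS}d_{v,s},\qquad
\opt=\min_{|\cS|\le k}\Delta(\cS).
\]
We assume $\opt>0$. Approximation factors refer to the radius, so a set $\cS$ of at most $k$ points is an \textit{$\alpha$-approximation} if $\Delta(\cS)\le\alpha^2\opt$. The dataset is \textit{Euclidean} if it lies in some $\mathbb{R}^m$ and $\ell(u,v)=\|u-v\|_2$. The normalization by $m$ in \cite{JKM} is a rescaling of the points. We recall the two oracles of \cite{JKM}.
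\begin{itemize}
\item \textbf{Noisy Distance Sampling (NS)}: a query $(u,v)$ returns $d_{u,v}$ plus fresh $\mathcal{N}(0,\sigma^2)$ noise.
\item \textbf{Dimension Sampling (DS)}: a query returns the squared difference of two points in one coordinate. Under the normalization of \cite{JKM}, a random coordinate gives an unbiased sample of $d_{u,v}$ that lies in $[0,1]$.
\end{itemize}
Our lower bounds are for NS. Our upper bounds use only that the noise is $\sigma$-sub-Gaussian, so they also hold for DS with $\sigma=1/2$. Our algorithms know $\sigma$ but not $\opt$. For a failure probability $\delta\in(0,1/2)$, put
\[
\rho=(\sigma/\opt)^2,\qquad \Lambda=\log\big(n\log(3+\rho)/\delta\big).
\]
Logarithms are natural, and $\widetilde O,\widetilde\Theta$ hide powers of $\Lambda$.

Given $n,k,\rho$, let $\Te_\alpha$ be the least $T$ for which some NS algorithm has the following property. On every Euclidean dataset with these parameters, with probability at least $3/4$, it stops within $T$ queries and returns an $\alpha$-approximation. Define $\Tm_\alpha$ in the same way over all datasets, so that $\Tm_\alpha\ge\Te_\alpha$.

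\section{Lower Bounds}\label{sec:lb}
The query bounds in this section place no restriction on the structure or running time of the algorithm, and they hold even if $\opt$ is known. Throughout, $n$ exceeds an absolute constant and $2\le k\le n/2$.

\begin{theorem}\label{thm:euclb}
For every fixed $\alpha\ge1$ and all $\rho\ge0$, we have $\Te_\alpha=\Omega(nk(1+\rho))$. If $\alpha<\sqrt2$, then $\Te_\alpha=\Omega(n^2(1+\rho))$.
\end{theorem}

The first bound reflects the cost of finding one outlier among points that could each belong to any of $k-1$ clusters. The proof is in Appendix~\ref{app:euclb}.

\begin{theorem}\label{thm:metlb}
Let $\rho>0$. Then $\Tm_2=\Omega(n^2(1+\rho))$. Moreover, for $k\ge5$ and $0<\epsilon\le1/4$,
\[
\Tm_{2+\epsilon}=\Omega\big(\min\{n\rho/\epsilon^2,\ n^2(1+\rho)\}\big).
\]
\end{theorem}

The greedy analysis separates pairs at distance at most twice the optimal radius from pairs that are farther apart. Noise makes this distinction invisible when all long distances are nearly equal. The algorithm must then search among the short distances for a point that covers a whole cluster, and we hide such a point among many that each miss very few members. The proof is in Appendix~\ref{app:metlb}. The same effect gives computational hardness, which we prove in Appendix~\ref{app:np}.

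\begin{theorem}\label{thm:np}
Let $k$ be part of the input. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time NS algorithm returns a $2$-approximation with probability at least $3/4$ on every dataset with $\sigma=\opt=1$.
\end{theorem}

\section{Euclidean Datasets}\label{sec:euc}
By Theorem~\ref{thm:metlb}, an algorithm with about $nk$ queries has to use more than the triangle inequality. Ours, called NS-LM for \textit{landmarks and means}, measures the distances from all points to a few landmarks. From these it infers the distances to many other locations at no further cost.

\subsection{NS-LM: Algorithm}
A \textit{table} of accuracy $\xi$ and failure probability $\delta'$ is a symmetric array $\hat d$ with zero diagonal. Each other entry $\hat d_{u,v}$ is the average of $\lceil 2\sigma^2\xi^{-2}\log(n^2/\delta')\rceil$ responses to $(u,v)$, or a single response if $\sigma=0$. An entry is sampled only when it is first read. In the analysis we regard the whole table as drawn in advance. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta'$ the table is \textit{accurate}, meaning that $|\hat d_{u,v}-d_{u,v}|\le\xi$ for all $u,v$.

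Algorithm~\ref{alg} has three stages.

\textit{Scale.} The greedy algorithm on a table starts with an arbitrary point and repeatedly adds the point $v\notin\cS$ maximizing $\min_{s\in\cS}\hat d_{v,s}$, until $|\cS|=k$. Its \textit{value} is $\hat\Delta=\max_{v\notin\cS}\min_{s\in\cS}\hat d_{v,s}$. For $j=0,1,\dots$ we run it on a fresh table of accuracy $\xi_j=\sigma2^{-j}$ and failure probability $\delta/(6(j+1)^2)$. We stop as soon as $\hat\Delta\ge2\xi_j$ and keep this value $\hat\Delta$.

\textit{Landmarks.} We next find a set $\cL$ of $O(k\log(n/\delta))$ points that covers $\V$ with almost the optimal radius. For a threshold $\theta$ write $B_\theta(x)=\{v\in\V:\hat d_{x,v}\le\theta\}$. We keep a weight $w_v$ on each point and write $w(A)=\sum_{v\in A}w_v$. Each round adds a landmark drawn according to the weights. It also raises the weights around a random uncovered point if they are small.

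\textit{Means.} If $\mu$ is the mean of landmarks $b_1,\dots,b_r$, not necessarily distinct, then for every $x\in\V$,
\begin{equation}\label{eq:mean}
\|x-\mu\|^2=\frac1r\sum_{i}d_{x,b_i}-\frac1{2r^2}\sum_{i,j}d_{b_i,b_j}.
\end{equation}
We represent $\mu$ by its tuple of landmarks. Let $\hat\ell(x,\mu)$ be the square root of the positive part of the right side of \eqref{eq:mean}, computed with $\hat d$ in place of $d$. A mean need not be a data point, so it is charged for its distance to the nearest one. We choose the best $k$ means under this charge and return their nearest data points.

\begin{algorithm}
\small
\caption{NS-LM}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\delta$. Constants: $\eta=10^{-7}$, $r=160000$
\STATE Compute $\hat\Delta$ by the scale stage; $\cL\leftarrow\emptyset$
\STATE Open a table of accuracy $\eta\hat\Delta/8$ and failure probability $\delta/3$ \label{ln:table}
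\FOR{each $\theta=(1+\eta)^i\hat\Delta/8$, $i\ge0$, with $\theta\le2\hat\Delta$}
\STATE $U\leftarrow\V$; $w_v\leftarrow1$ for all $v\in\V$
\FOR{$\lceil4k\log(3n^7/\delta)\rceil$ rounds, or until $U=\emptyset$}
\STATE Draw $v$ with probability $w_v/w(\V)$, and $x$ uniformly from $U$
\IF{$w(B_\theta(x))<w(\V)/(2k)$}
\STATE Double $w_u$ for all $u\in B_\theta(x)$
\ENDIF
\STATE $\cL\leftarrow\cL\cup\{v\}$; $U\leftarrow U\setminus B_\theta(v)$ \label{ln:add}
\ENDFOR
\ENDFOR
\STATE $\cM\leftarrow$ the means of all $r$-tuples from $\cL$
\STATE $\nu(\mu)\leftarrow\argmin_{v\in\V}\hat\ell(v,\mu)$ for each $\mu\in\cM$
\STATE Choose $\mu_1,\dots,\mu_k\in\cM$ minimizing\\ \quad$\max_{x\in\V}\min_i\big[\hat\ell(x,\mu_i)+\hat\ell(\nu(\mu_i),\mu_i)\big]$ \label{ln:choose}
\STATE \textbf{Return} $\{\nu(\mu_1),\dots,\nu(\mu_k)\}$
\end{algorithmic}
\end{algorithm}

\textit{Remark.} The last stage makes no queries, because line~\ref{ln:add} has already read every entry involving a landmark. In particular, the rows of the returned centers may never be read.

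\subsection{NS-LM: Correctness and Query Complexity}
The first two lemmas describe the first two stages. They hold in any metric and are proved in Appendix~\ref{app:ub}.

\begin{lemma}\label{lem:scale}
On an accurate table of accuracy $\xi$, the greedy output $\cS$ and its value satisfy $\Delta(\cS)-\xi\le\hat\Delta\le4\opt+\xi$. With probability at least $1-\delta/3$, the scale stage uses $O(nk(1+\rho)\Lambda)$ queries and ends with $\hat\Delta/8\le\opt\le3\hat\Delta/2$.
\end{lemma}

\begin{lemma}\label{lem:land}
Suppose that $\hat\Delta/8\le\opt\le3\hat\Delta/2$ and that the table in line~\ref{ln:table} is accurate. Then with probability at least $1-\delta/3$, every point is within distance $R=(1+2\eta)\sqrt{\opt}$ of a landmark.
\end{lemma}

The next lemma is where Euclidean geometry improves on factor two.

\begin{lemma}\label{lem:geom}
Let $\V$ be Euclidean, and let every $x\in\V$ have a landmark $b(x)$ within distance $R$. Let $c\in C\subseteq\V$ satisfy $\|x-c\|\le R$ for all $x\in C$. Then some $\mu\in\cM$ satisfies
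\[
\max_{x\in C}\|x-\mu\|+\min_{v\in\V}\|v-\mu\|\le1.987R .
\]
\end{lemma}
\begin{IEEEproof}
Scale so that $R=1$, and let $a=b(c)$. If all of $C$ is within $1.987$ of $a$, take $\mu=a$, for which the second term is zero. Otherwise some $x_0\in C$ has $\|x_0-a\|>1.987$. By the parallelogram law,
\begin{align*}
\Big\|c-\frac{a+x_0}2\Big\|^2
&=\frac{\|c-a\|^2+\|c-x_0\|^2}2-\frac{\|a-x_0\|^2}4\\
&\le1-1.987^2/4<0.114^2 .
\end{align*}
Replacing $x_0$ by $b(x_0)$ moves the midpoint by at most $1/2$. Hence $c$ is within $0.614$ of the convex hull $K$ of $\{b(x):x\in C\}$.

Let $y$ be the point of $K$ nearest to $c$, and let $g=\|c-y\|\le0.614$. For each $x\in C$, convexity of $K$ gives $\langle b(x)-y,c-y\rangle\le0$. Therefore
\[
\langle x-y,c-y\rangle\le\langle x-b(x),c-y\rangle\le g .
\]
Since $1+2g-g^2$ increases on $[0,1]$, it follows that
\begin{align*}
\|x-y\|^2&=\|x-c\|^2+2\langle x-y,c-y\rangle-g^2\\
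&\le1+2g-g^2<1.361^2 .
\end{align*}
Thus $\|x-y\|+\|c-y\|\le1.975$ for all $x\in C$.

Finally, write $y=\mathbb{E}[B]$ for a random element $B$ of $\{b(x):x\in C\}$. We always have $\|B-c\|\le2$. The mean $\mu$ of $r$ independent copies of $B$ therefore satisfies
\[
\mathbb{E}\|\mu-y\|^2=\frac{\mathbb{E}\|B-y\|^2}{r}\le\frac{\mathbb{E}\|B-c\|^2}{r}\le\frac4r .
\]
So some $\mu\in\cM$ is within $0.005$ of $y$. It satisfies $\|x-\mu\|+\|c-\mu\|\le1.985$ for all $x\in C$, and $c\in\V$.
\end{IEEEproof}

We can now show correctness. With probability at least $1-\delta$, the table in line~\ref{ln:table} is accurate and the conclusions of Lemmas~\ref{lem:scale} and \ref{lem:land} hold. Each entry then has error at most $\eta\opt$, so the right side of \eqref{eq:mean} has error at most $1.5\eta\opt$. As $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$ for $p,q\ge0$,
\[
\big|\hat\ell(x,\mu)-\|x-\mu\|\big|\le\kappa:=\sqrt{1.5\eta\opt}
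\]
for all $x\in\V$ and $\mu\in\cM$. Applying Lemma~\ref{lem:geom} to each optimal cluster shows that the minimum in line~\ref{ln:choose} is at most $1.987R+2\kappa$. Hence every $x\in\V$ has an index $i$ with
\begin{align*}
\|x-\nu(\mu_i)\|&\le\hat\ell(x,\mu_i)+\hat\ell(\nu(\mu_i),\mu_i)+2\kappa\\
&\le1.987R+4\kappa<1.99\sqrt{\opt}.
\end{align*}

\begin{theorem}\label{thm:eucub}
On every Euclidean dataset, with probability at least $1-\delta$, NS-LM returns a $1.99$-approximation after $O(nk(1+\rho)\Lambda^2)$ queries. Apart from time linear in the number of queries, it runs in time $n\,(k\log(n/\delta))^{O(k)}$.
\end{theorem}

The queries and the running time are counted in Appendix~\ref{app:ub}. For constant $\delta$, the time bound is $2^{O(k\log k)}n^{1+o(1)}$. By Theorem~\ref{thm:euclb}, the query bound is optimal up to the factor $\Lambda^2$, even among algorithms with any larger constant approximation factor. The hidden constants are very large, and we have not tried to optimize them.

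\section{General Metrics}\label{sec:met}
For general metrics, two direct algorithms complement the lower bounds.

\begin{theorem}\label{thm:metub}
On every dataset, with probability at least $1-\delta$, one can find a $2$-approximation with $O(n^2(1+\rho)\Lambda)$ queries. For $0<\epsilon\le1$, one can find a $(2+\epsilon)$-approximation with $O(nk(1+\rho/\epsilon^2)\Lambda)$ queries.
\end{theorem}
\begin{IEEEproof}
Run the scale stage, and then open a table with failure probability $\delta/3$. For the first claim use accuracy $\xi=\hat\Delta/8\le\opt$, read all entries, and minimize the estimated cost exhaustively. The result has $\Delta(\cS)\le\opt+2\xi\le3\opt$. For the second claim run the greedy algorithm with accuracy $\xi=\epsilon\hat\Delta/8\le\epsilon\opt$. Lemma~\ref{lem:scale} gives $\Delta(\cS)\le4\opt+2\xi\le(2+\epsilon)^2\opt$. Both query bounds follow from $\hat\Delta\ge2\opt/3$.
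\end{IEEEproof}

Together with Theorems~\ref{thm:euclb} and \ref{thm:metlb}, this proves \eqref{eq:eps}. Thus for fixed $k\ge5$, the better of the greedy algorithm and exhaustive search is optimal up to a factor $O(\Lambda)$.

\section{Conclusion}\label{sec:con}
We determined the worst-case cost of the factor-two guarantee for $k$-center under additive noise, up to logarithmic factors. Euclidean datasets need about $nk$ distances at constant precision, however small their gaps are. General metrics need about $n^2$, however small the noise is. Three questions remain. The first is whether the Euclidean guarantee of factor two can be obtained in time polynomial in $n$, $k$ and $\rho$. The second is the best Euclidean factor achievable with $\widetilde O(nk)$ queries, which lies in $[\sqrt2,1.99]$. The third is the joint dependence of $\Tm_{2+\epsilon}$ on $k$ and $\epsilon$ when $k$ grows.

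\appendices
\section{Proof of Theorem~\ref{thm:euclb}}\label{app:euclb}
In all lower bounds we cut the algorithm off after $T$ queries. It then always makes at most $T$ queries and returns at most $k$ points. We use the following consequence of the divergence decomposition \cite[Lemma~15.1]{LS} and Pinsker's inequality.

\textbf{Fact.} \textit{Consider an algorithm that makes a bounded number of adaptive queries $e_1,e_2,\dots$ with Gaussian noise of variance $\sigma^2>0$. Let $Q$ and $Q'$ be the laws of its run when the response means are given by $f$ and $f'$. Then}
\begin{equation}\label{eq:tv}
\mathrm{TV}(Q,Q')\le\frac1{2\sigma}\Big(\mathbb{E}_Q\sum_t\big(f(e_t)-f'(e_t)\big)^2\Big)^{1/2}.
\end{equation}

All our query bounds reduce to one search problem. There are $N$ \textit{items}. Each item $v$ has a label $\lambda_v\in[M]\cup\{\bot\}$, where $[M]=\{1,\dots,M\}$. At most one item is \textit{blank}, meaning that its label is $\bot$. The labels determine the mean of every query, and each query \textit{touches} a fixed set of at most two items. For some $\gamma_0\ge0$ and $\gamma_1>0$, we assume the following for each item $v$ and each assignment of labels in $[M]$ to the other items.
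\begin{itemize}
\item The mean of a query not touching $v$ is independent of $\lambda_v$.
\item For a query touching $v$, changing $\lambda_v$ from $\bot$ to $j$ shifts the mean by at most $\gamma_0$. At most one $j$ per query is an exception, and for it the shift is at most $\gamma_1$.
\end{itemize}
The random input is formed by drawing independent uniform labels in $[M]$ and then making one uniformly random item blank.

\begin{lemma}\label{lem:blank}
Let
\[
\tau=10^{-4}\min\{M(1+\sigma^2/\gamma_1^2),\ \sigma^2/\gamma_0^2\},
\]
where the second term is omitted if $\gamma_0=0$. Suppose an algorithm makes at most $T\le N\tau/200$ queries and outputs a set $A$ of at most $\beta N$ items. Then $A$ contains the blank item with probability at most $\beta+0.03$.
\end{lemma}
\begin{IEEEproof}
If $\tau=0$ there are no queries and the claim is clear, so let $\tau>0$. Let $P_0$ be the law of the run with no blank item, and $P_v$ the law with $v$ blank. Let $E_v$ be the event that $v\in A$ or more than $\tau$ queries touch $v$. In any run at most $\beta N+2T/\tau$ of these events occur, so
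\[
\frac1N\sum_vP_0(E_v)\le\beta+0.01 .
\]
It therefore suffices to show $P_v(E_v)\le P_0(E_v)+0.02$ for each $v$.

Fix $v$ and the labels of the other items. Stop the run if it is about to make more than $\tau$ queries touching $v$. The stopped run determines $E_v$. Let $Q_j$ be its law when $\lambda_v=j$. Call a query $j$-exceptional if changing $\lambda_v$ from $\bot$ to $j$ shifts its mean by more than $\gamma_0$. Let $t_j$ be the expected number of such queries under $Q_\bot$. Then $\sum_{j\in[M]}t_j\le\tau$.

Let $Q'_j$ be the law of the stopped run for an oracle that uses label $j$ on $j$-exceptional queries and $\bot$ on all others. The runs under $Q_\bot$ and $Q'_j$ can be coupled to agree until the first $j$-exceptional query. Combining this with \eqref{eq:tv} and Jensen's inequality gives
\[
\frac1M\sum_j\mathrm{TV}(Q_\bot,Q'_j)\le
\min\Big\{\frac\tau M,\ \frac{\gamma_1}{2\sigma}\sqrt{\frac\tau M}\Big\}\le0.01 .
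\]
The last step uses the first term if $\sigma\le\gamma_1$ and the second otherwise.

If $\gamma_0=0$ then $Q'_j=Q_j$. Otherwise \eqref{eq:tv} gives $\mathrm{TV}(Q'_j,Q_j)\le\gamma_0\sqrt\tau/(2\sigma)\le0.01$. Averaging over $j$ and over the other labels completes the proof.
\end{IEEEproof}

\textit{Any fixed $\alpha$.} The items are the $n$ points, and $M=k-1$. Take orthonormal vectors $e_1,\dots,e_M,e_\bot$ and $f_1,\dots,f_n$. Place item $v$ at $(f_v+\alpha e_{\lambda_v})/\sqrt2$. Squared distances are $1$ between equal labels and $1+\alpha^2$ between different labels. At most $k$ labels occur and $n>k$, so $\opt=1$. Every $\alpha$-approximation must contain the blank item.

A query touches its two endpoints, and the mean of $(u,v)$ shifts only for $j=\lambda_u$. Apply Lemma~\ref{lem:blank} with $\gamma_0=0$, $\gamma_1=\alpha^2$ and $\beta=1/2$. Success probability $3/4$ then requires $\Omega(nk(1+\rho/\alpha^4))$ queries.

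\textit{The case $\alpha<\sqrt2$.} Let $M=\lfloor n/8\rfloor$. Take the points $\pm e_1,\dots,\pm e_M$, and $k-1$ points of norm $10$ on further orthogonal axes. The remaining $N\ge n/4$ points are the items, with item $v$ at $e_{\lambda_v}$.

The $k-1$ remote points must all be centers. The last center gives $\Delta=2$ if it is the blank item. Otherwise its antipode is in the dataset and $\Delta=4$. So $\opt=2$, and an $\alpha$-approximation identifies the blank item. The mean of a query between item $v$ and a point located at $\pm e_j$ shifts only for label $j$, and queries to the remote points do not shift. Lemma~\ref{lem:blank} with $\gamma_0=0$, $\gamma_1=2$ and $\beta=1/N$ gives the bound $\Omega(NM(1+\rho))$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:metlb}}\label{app:metlb}
\subsection{Metrics from graphs}
Let $G$ be a graph on $\V$. Partition $\V$ into $k<n$ \textit{classes}, each with a \textit{leader} adjacent to all other members of its class. For $0\le\epsilon\le1/4$ and $u\ne v$, let $\ell_\epsilon(u,v)$ be
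\[
\begin{cases}
1&\text{if one is the leader of the other's class,}\\
1+2\epsilon&\text{for any other edge of }G,\\
2&\text{for a non-edge within a class,}\\
2+2\epsilon&\text{for a non-edge between classes.}
\end{cases}
\]
This is a metric. Indeed, two sides of a triangle sum to at least $2+2\epsilon$ unless both are of the first kind. In that case all three points share a class, and the third side is at most $2$.

The leaders show that $\opt=1$, so $\rho=\sigma^2$. Also
\begin{equation}\label{eq:close}
0\le\ell_\epsilon(u,v)^2-\ell_0(u,v)^2\le9\epsilon,
\end{equation}
and $\ell_0$ does not depend on the partition.

Say that $u$ \textit{serves} $v$ if they are adjacent or share a class. For $\epsilon>0$, a set of at most $k$ points is a $(2+\epsilon)$-approximation for $\ell_\epsilon$ exactly when it serves every point.

\begin{lemma}\label{lem:limit}
Let $\sigma>0$. Suppose an algorithm makes at most $T$ queries and returns a $2$-approximation with probability at least $3/4$ on every $n$-point dataset with $\opt=1$. Then for each graph and partition as above, its output on $\ell_0$ serves every point with probability at least $3/4$.
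\end{lemma}
\begin{IEEEproof}
The conclusion holds on $\ell_\epsilon$ for each $\epsilon>0$, and the condition of serving every point does not depend on $\epsilon$. By \eqref{eq:tv} and \eqref{eq:close}, the runs on $\ell_\epsilon$ and $\ell_0$ differ by at most $9\epsilon\sqrt T/(2\sigma)$ in total variation. Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Factor two}
Let $q=\lfloor(n-k)/16\rfloor$. The items are the $N=6q$ pairs $(I,a)$, where $I$ is a two-element subset of $[4]$ and $a\in[q]$. Their labels are drawn as in Lemma~\ref{lem:blank} with $M=q$. The graph has the following vertices:
\begin{itemize}
\item \textit{leaves} $p_{g,j}$, for each group $g\in[4]$ and each $j\in[q]$;
\item two \textit{hubs} for each item $(I,a)$, one of type $I$ and one of type $\bar I=[4]\setminus I$;
\item $k-2$ isolated vertices;
\item enough \textit{fillers} to make $n$ vertices.
\end{itemize}
The hubs and fillers form a clique. A hub of type $J$ whose item has label $\lambda$ is adjacent to $p_{g,j}$ exactly when $g\in J$ and $j\ne\lambda$. There are no other edges.

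Let $(I,a)$ be the blank item. Its hub of type $I$ leads the first class, which also contains the leaves of the groups in $I$, the fillers, and the hubs of all other items. Its hub of type $\bar I$ leads the second class, which also contains the remaining leaves. The isolated vertices are singleton classes, so there are $k$ classes.

A set serving every point contains the isolated vertices. After adding points if necessary, it contains exactly two further vertices $u,w$. Suppose neither is a hub of the blank item. Then neither is adjacent to all the leaves of any group. There are three cases.
\begin{itemize}
\item Both are leaves. Since leaves are pairwise non-adjacent, $u$ and $w$ must lie in different classes. This allows at most four values of $I$.
\item Exactly one is a leaf. The other lies in the first class and cannot serve all leaves of the second. So the leaf must lie in the second class, which allows three values of $I$.
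\item Neither is a leaf. Both lie in the first class, and both are needed to serve each group in $\bar I$. So both are hubs of type $\bar I$, which allows at most one value of $I$.
\end{itemize}
The allowed values depend only on $u$ and $w$, and not on the labels. Let $A$ consist of the items with an allowed first coordinate and the items owning $u$ or $w$. Put $A=\emptyset$ if the output omits an isolated vertex. Then $|A|\le4q+2$. By Lemma~\ref{lem:limit}, a correct algorithm run on $\ell_0$ puts the blank item in $A$ with probability at least $3/4$.

Let a query touch the items that own its endpoints. Under $\ell_0$, changing an item's label from $\bot$ to $j$ affects only the queries between its hubs and the leaves $p_{g,j}$, and shifts their means by at most $3$. So Lemma~\ref{lem:blank} applies with $\gamma_0=0$, $\gamma_1=3$ and $\beta=2/3+1/(3q)$. For large $q$ we have $\beta+0.03<3/4$. Hence $T=\Omega(q^2(1+\rho))=\Omega(n^2(1+\rho))$.

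\subsection{Factor $2+\epsilon$}
Let $k\ge5$ and $q=\lfloor(n-k)/6\rfloor$. For $b\in[3]$, \textit{block} $b$ consists of hubs $h_{b,a}$ and leaves $p_{b,j}$, with $a,j\in[q]$. Add a root, $k-5$ isolated vertices, and enough fillers to make $n$ vertices. The root is adjacent to all hubs and fillers.

Give the indices $a\in[q]$ random labels as in Lemma~\ref{lem:blank} with $M=q$, and let $a^\star$ be the blank index. Join $h_{b,a}$ to $p_{b,j}$ exactly when $j\ne\lambda_a$. There are no other edges. Independently, choose a uniformly random leaf $z$. The $k$ classes are:
\begin{itemize}
\item $\{z\}$ and the isolated vertices, as singletons;
\item for each $b$, the leader $h_{b,a^\star}$ with the leaves of block $b$ other than $z$;
\item the root as leader, with the fillers and all other hubs.
\end{itemize}
We run the algorithm on $\ell_\epsilon$.

Suppose its output $\cS$ serves every point. Then $\cS$ contains the isolated vertices and at most five other points, so at most two blocks contain two or more points of $\cS$.

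If $\cS$ contains no hub with index $a^\star$, then the block of $z$ contains at least two points of $\cS$. To see this, note that a leaf can be served only from its own block, and that no single vertex suffices. The leaf $z$ serves no other leaf, no other leaf serves $z$, and a hub $h_{b,a}$ with $a\ne a^\star$ does not serve $p_{b,\lambda_a}$.

Let $A_1$ be the set of indices $a$ of the hubs in $\cS$. Let $A_2$ be the set of leaves in blocks containing at least two points of $\cS$. Make both sets empty if $\cS$ omits an isolated vertex. Then $|A_1|\le5$ and $|A_2|\le2q$, and success implies $a^\star\in A_1$ or $z\in A_2$. We bound each event by Lemma~\ref{lem:blank}.

First condition on $z$ and take the $q$ indices as items. A query touches the indices of the hubs among its endpoints. When no index is blank, define the means by the same rule, with all hubs in the root's class and the three leaf classes having no leader. The label of $a$ then affects only queries touching $a$. By \eqref{eq:close}, a mean shifts by at most $9\epsilon$ unless the adjacency of the pair changes. That happens for at most one label, and the shift is then at most $3+9\epsilon\le6$. Taking $\gamma_0=9\epsilon$ and $\gamma_1=6$ gives $\Pr[a^\star\in A_1]\le5/q+0.03$ whenever
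\begin{equation}\label{eq:budget}
T\le c\min\{q^2(1+\rho),\ q\rho/\epsilon^2\},
\end{equation}
where $c>0$ is a sufficiently small absolute constant.

Next condition on the labels of the indices and take the $3q$ leaves as items, with $M=1$ and $z$ as the blank item. A query touches the leaves among its endpoints. Returning $z$ to the class of its block changes only distances involving $z$, and it leaves the graph unchanged. So we may take $\gamma_0=0$ and $\gamma_1=9\epsilon$. Under \eqref{eq:budget} we obtain $\Pr[z\in A_2]\le2/3+0.03$.

For large $q$ the two bounds sum to less than $3/4$. Hence no correct algorithm satisfies \eqref{eq:budget}. Since $q=\Theta(n)$, the theorem follows. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}
Let $F$ be a CNF formula with $j\ge1$ variables and at least one clause. The graph $G_F$ has a triangle $\{x,\bar x,y_x\}$ for each variable $x$, and a clique with one vertex per clause. Each clause is joined to its literals.

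If $F$ is satisfiable, then $G_F$ has a partition into $j$ classes led by the true literals. For every $F$, it has a partition into $j+1$ cliques. A dominating set of size at most $j$ must contain one vertex from each triangle, because of the vertices $y_x$, and nothing else. Its literals then satisfy every clause. So if $F$ is unsatisfiable, every dominating set has at least $j+1$ vertices.

Suppose an algorithm as in the theorem exists. Given formulas $F_0,F_1$ with $j$ variables each, run it with $k=2j+1$ on the metric $\ell_0$ of the disjoint union of $G_{F_0}$ and $G_{F_1}$. This metric is known explicitly, and the algorithm reads only polynomially many bits of the responses. We can therefore simulate the oracle in polynomial time with total variation error at most $0.01$. Select the formula whose graph receives fewer centers, breaking ties arbitrarily.

Assume exactly one formula is satisfiable. Partition its graph into $j$ classes and the other graph into $j+1$ cliques, with any member of a clique as its leader. By Lemma~\ref{lem:limit}, the output serves every point with probability at least $0.74$. In the unsatisfiable graph, sharing a class implies adjacency, so the output must dominate that graph. It therefore has at least $j+1$ centers there and at most $j$ in the other graph. Thus we select the satisfiable formula with probability at least $0.74$. A majority vote makes the error exponentially small.

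To decide a formula $F$, apply this selector to the two restrictions of $F$ on its first variable, and continue with the selected one. Restrictions with no variables or no clauses are handled directly. If $F$ is satisfiable, then with high probability every selected formula is satisfiable, and we end with a satisfying assignment. We accept only after verifying that assignment. Hence $\mathrm{NP}=\mathrm{RP}$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:scale} and \ref{lem:land} and Theorem~\ref{thm:eucub}}\label{app:ub}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:scale}]
Accuracy gives $\hat\Delta\ge\Delta(\cS)-\xi$. The values at which the greedy algorithm selects points do not increase. So the $k$ centers and a point attaining $\hat\Delta$ have pairwise table entries at least $\hat\Delta$. Two of these $k+1$ points share an optimal center, so their squared distance is at most $4\opt$. Hence $\hat\Delta\le4\opt+\xi$.

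The failure probabilities of the tables in the scale stage sum to less than $\delta/3$. Suppose all of them are accurate. At termination $\xi_j\le\hat\Delta/2$, so $\opt\le\hat\Delta+\xi_j\le3\hat\Delta/2$ and $4\opt\ge\hat\Delta-\xi_j\ge\hat\Delta/2$.

The stage stops at the latest when $\xi_j\le\opt/3$, because then $\hat\Delta\ge\opt-\xi_j\ge2\xi_j$. So the last index satisfies $4^j\le1+36\rho$. Run $j$ uses $O(nk4^j\log(n(j+1)/\delta))$ queries, and these sum to $O(nk(1+\rho)\Lambda)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:land}]
The table entries have error at most $\eta\opt$. One of the thresholds satisfies $(1+\eta)\opt\le\theta\le(1+\eta)^2\opt$, and we consider only its rounds. For this threshold, every $B_\theta(x)$ contains a center of a fixed optimal solution. Every $x\in B_\theta(v)$ satisfies $d_{x,v}\le\theta+\eta\opt\le R^2$. So it suffices to show that $U$ becomes empty.

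Let $D$ count the rounds so far in which weights were doubled. Each such round multiplies $w(\V)$ by at most $1+1/(2k)$ and doubles the weight of an optimal center. Hence
\[
2^{D/k}\le w(\V)\le ne^{D/(2k)},
\]
which gives $D\le6k\log n$ at all times.

Define $\Phi=|U|\,(1-1/(2k))^{D}$. Neither factor ever increases. Call $x$ \textit{light} if $w(B_\theta(x))<w(\V)/(2k)$ at the start of a round. If at least half of $U$ is light, then $D$ increases with probability at least $1/2$. Otherwise at least half of $U$ is not light. By symmetry of the table, each such point leaves $U$ with probability at least $1/(2k)$. In both cases the conditional expectation of $\Phi$ after the round is at most $(1-1/(4k))\Phi$.

After $t$ rounds we therefore have $\mathbb{E}[\Phi]\le ne^{-t/(4k)}$, where $\Phi$ stays zero once $U$ is empty. If $U$ is nonempty, then $\Phi\ge e^{-D/k}\ge n^{-6}$. By Markov's inequality this has probability at most $n^7e^{-t/(4k)}$, which is at most $\delta/3$ for $t=\lceil4k\log(3n^7/\delta)\rceil$.
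\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:eucub}]
The approximation factor was established in Section~\ref{sec:euc} on an event of probability at least $1-\delta$. We work on the same event. The number of thresholds is an absolute constant. So there are $O(k\log(n/\delta))$ rounds in total, and at most that many landmarks. Each round reads at most $2n$ entries. The table accuracy is at least $\eta\opt/12$, so each entry costs $O(1+\rho\log(n/\delta))$ queries. The last stage reads no new entries. Adding the cost of the scale stage gives $O(nk(1+\rho)\Lambda^2)$ queries.

Finally, $|\cM|\le|\cL|^r$. Line~\ref{ln:choose} examines at most $|\cL|^{rk}$ tuples in time $O(nk)$ each, and this dominates the remaining computation.
\end{IEEEproof}

\end{document}
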